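# A Warehouse of Size log log T Makes the Repeated Mediated Newsvendor Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the repeated mediated newsvendor problem, which includes repeated bilateral trade, when the mediator can store up to $K$ units between rounds and quote different prices to the two sides. The benchmark is the first-best gain from trade of each supplier/retailer pair. Without storage, the Myerson–Satterthwaite theorem puts this benchmark out of reach.

Suppose that the pairs are i.i.d., with costs and per-unit utilities in $[0,1]$. For every $K$ above an absolute constant, we give a posted-price algorithm that earns a $1-2^{-2^{\Omega(K)}}$ fraction of the first best over $T$ rounds, up to an additive $O(\log^2T)$. It does not know the distribution, and its cumulative deficit never exceeds $K$. Costs and utilities may be arbitrarily correlated, and neither smoothness nor concavity is needed.

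Conversely, there is an instance on which every Bayesian incentive compatible and individually rational mediator with deficit $o(T)$ loses a $2^{-2^{O(K)}}$ fraction. Hence capacity $\Theta(\log\log T)$ is necessary and sufficient for polylogarithmic regret and deficit. For adversarial sequences and $K\ge2$, the optimal regret, with deficits charged to the mediator, is $\Theta(T/K+\sqrt T)$.

## 1 Introduction

In the repeated mediated newsvendor problem of Bolić et al. [2025], a platform meets a new supplier and a new retailer in each round and proposes a unit price. The supplier accepts or declines, and the retailer chooses a quantity. Under four assumptions, the optimal regret against the best fixed price is $\widetilde\Theta(T^{2/3})$. Dropping any one assumption makes it linear.

### 1.1 Motivations

The purpose of a mediator is to make trade efficient, and the best fixed price can be far from efficient. Learning a better mechanism does not close the gap, because incentives, participation and budget balance are incompatible with efficiency [Myerson and Satterthwaite, 1983]. Even with known, independent priors, the best mechanism may lose half of the gain from trade [Liu et al., 2026].

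These results concern a mediator that must immediately hand over whatever it buys. Intermediaries in supply chains usually keep stock. We ask how much storage a mediator needs to match an omniscient planner who has none. In a stationary market, the answer is doubly logarithmic in the desired accuracy, and posted prices achieve it without knowledge of the market.

### 1.2 Formal setting

A supplier has a unit cost $c\in[0,1]$ and can produce up to one unit. A retailer has an upper semi-continuous utility $u\colon[0,1]\to[0,1]$. We write $u^*(p):=\max_q(u(q)-pq)$ and let $u^\#(p)$ be a maximizer. All selections are assumed measurable. The warehouse has an integer capacity $K$, and its initial stock is $X_1=0$.

**Online protocol.** In each round $t=1,\dots,T$:

1. A new supplier and retailer arrive, with private types $C_t$ and $U_t$.
2. The mediator buys $Y_t\in[0,1]$ and sells $Q_t\in[0,1]$. Its receipts minus its payments are $\Pi_t$.
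3. With $\xi_t:=Y_t-Q_t$, the new stock must satisfy $0\le X_{t+1}\le\min\{K,X_t+\xi_t\}$.

Disposal is thus allowed, although our algorithms never use it. The gain from trade and the *first best* of round $t$ are
$$G_t:=U_t(Q_t)-C_tY_t,\qquad F_t:=\max_q\big(U_t(q)-C_tq\big)=U_t^*(C_t).$$
The sum of the $G_t$ is the total net gain of all parties, including the mediator, with unsold stock valued at zero. We define the regret, the deficit and the *charged regret* by
$$R_T:=\mathbb E\sum_{t\le T}(F_t-G_t),\qquad \mathrm{Def}_T:=-\sum_{t\le T}\Pi_t,\qquad \overline R_T:=R_T+\tfrac17\,\mathbb E[\mathrm{Def}_T].$$
Note that $R_T$ is at least the regret against the best fixed price. The weight $1/7$ comes from the lower-bound proofs. Our upper bounds control regret and deficit separately.

**Assumption 1.1.** The pairs $(C_t,U_t)$ are i.i.d. We then write $\mathrm{FB}:=\mathbb E[F_1]$.

**Assumption 1.2.** Almost surely $U_t^*(1)=0$, that is, $U_t(q)\le q$ for all $q$.

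Assumption 1.2 is in force throughout. These are two of the four assumptions of Bolić et al. We drop the other two, namely independence of $C_t$ and $U_t$ and a Lipschitz cost distribution.

**Posted prices.** Define supply, demand and excess supply by
$$S_t(p):=\mathbb I\{C_t\le p,\ p>0\},\qquad D_t(p):=U_t^\#(p)\,\mathbb I\{p<1\},\qquad z_t(p):=S_t(p)-D_t(p).$$
The conventions at the endpoints mean that the mediator buys nothing at price 0 and sells nothing at price 1. Our algorithms use two kinds of rounds.

- A *direct round* at price $p\in(0,1)$ is the mechanism of Bolić et al. The mediator observes $S_t(p)$ and $D_t(p)$, and $Y_t=Q_t=S_t(p)D_t(p)$.
- A *warehouse round* has a bid $P_t$ and an ask $A_t\ge P_t$. The mediator buys $Y_t=S_t(P_t)$ at unit price $P_t$ and sells $Q_t=D_t(A_t)$ at unit price $A_t$. It observes only these two quantities.

**Truthful mediators.** Our lower bounds cover a much larger class. A *truthful mediator* may know the law of the sequence, observe all past types, and randomize. In each round it runs any direct mechanism that, conditionally on the past, is Bayesian incentive compatible and interim individually rational.

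### 1.3 Overview of our results

1. We describe *price ladders*. They are incentive compatible and individually rational, and their cumulative deficit never exceeds $K$ (Theorem 2.1).
2. Under Assumptions 1.1 and 1.2, for $K\ge2064$, a self-tuning ladder achieves (Theorem 3.3)
$$R_T\le 2^{-2^{K/8-258}}\,T\cdot\mathrm{FB}+O(\log^2T).$$
3. On some i.i.d. instance, every truthful mediator has $\overline R_T\ge2^{-2^{6K+6}}\,T$ (Theorem 4.1).
4. Without Assumption 1.1, for $K\ge2$, the optimal charged regret is $\Theta(T/K+\sqrt T)$ (Theorem 5.1).

Bilateral trade is the case $U_t(q)=V_tq$ with orders in $\{0,1\}$. There our algorithms trade only whole units, and our lower bounds use only such retailers. All four results therefore also hold for an indivisible good.

### 1.4 Techniques and challenges

**Imbalance creates surplus.** Suppose that both parties can trade freely with the warehouse at a price $p$. Their total surplus is then at least $F_t$, and the excess is an integral of their imbalance $z_t$. Let $\Lambda$ be the smallest expected excess over all prices. This is the amount per round that the mediator can spend on keeping its stock within bounds.

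**The same quantity controls the stock.** The allowance $\Lambda$ can be arbitrarily small. However, at distance $s$ from a market-clearing price, the expected flow pushing the stock away from the middle of the warehouse is $O(\Lambda/s)$. Each increase in price thus makes the next stock level rarer, which makes a larger increase affordable. This leads to price offsets with $h_j=h_{j-1}h_{j-2}$, which grow doubly exponentially.

**Unknown distribution.** The regret of a direct round is at most its observed imbalance. A binary search that stops on accumulated imbalance is therefore cheap, however long it lasts. The scale of the offsets is then found by doubling.

**Arbitrary mechanisms.** Virtual values turn any truthful mediator into a buyer who must procure one unit per round at a heavy-tailed random price. A potential function limits how much storage can help this buyer.

### 1.5 Related work

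Regret in bilateral trade was introduced by Cesa-Bianchi et al. [2021]. With a global budget constraint, the adversarial regret against the best fixed price is $\widetilde\Theta(T^{3/4})$ [Bernasconi et al., 2024, Chen et al., 2025]. That model carries money between rounds, but not goods.

For the first-best benchmark without storage, Deng et al. [2022] obtained a constant fraction under independence. Liu et al. [2026] proved that the optimal fraction is $1/2$, and Bergemann et al. [2026] extended this to additive multidimensional markets. Inefficiency also vanishes as markets grow, at polynomial rates [Rustichini et al., 1994]. Our comparison gives a simple mechanism an extra resource, in the spirit of Bulow and Klemperer [1996] and Babaioff et al. [2020].

The closest work with storage is Cohen [2026]. For Poisson arrivals, he shows that a balanced fixed price with capacity $K$ earns a $K/(K+1)$ fraction of the optimum with unlimited storage. His benchmark is more demanding than ours, his loss is of order $1/K$, and his price depends on the distributions. Giannakopoulos et al. [2017] give competitive ratios for an intermediary with known regular priors. Azar et al. [2025] and Maran et al. [2026] maximize profit under inventory constraints.

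Several of our ingredients are classical. Stock-dependent quotes appear in Amihud and Mendelson [1980]. The upper bound in Theorem 5.1 is a version of the potential argument of Lyapunov optimization [Neely, 2010], and its lower bound uses adverse selection as in Glosten and Milgrom [1985]. Our level-by-level recursion resembles that for balanced allocations [Azar et al., 1999]. Virtual values are due to Myerson [1981].

## 2 Incentive compatibility, individual rationality, and bounded deficit

A *ladder* with $M$ zones is a list of prices $1=p_0\ge p_1\ge\dots\ge p_M=0$. Its zones are the stock intervals $[2i,2i+2)$ for $0\le i<M$. When $X_t\in[2i,2i+2)$, the mediator plays a warehouse round with ask $p_i$ and bid $p_{i+1}$.

Give each position $x\in[2i-1,2i+1)$ of the warehouse the *book price* $p_i$. Let $\mu_t$ be the average book price between $X_t$ and $X_{t+1}$, with $\mu_t:=P_t$ if $\xi_t=0$. Since $|\xi_t|\le1$, we have $\mu_t\in[P_t,A_t]$.

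**Theorem 2.1.** *Suppose that a mediator plays some direct rounds and then follows a ladder with $M\le K/2$ zones. Each $p_i$ may change between rounds, but only monotonically in time. Then responding truthfully is a dominant strategy, no truthful party has negative utility, and the stock stays in $[0,2M)$. Moreover, for every sequence of types and every $t$,*
$$\mathrm{Def}_t\le\sum_{s\le t}\mu_s\xi_s\le2M,\tag{1}$$
*where the sum is over warehouse rounds.*

*Proof sketch (full proof in Appendix A).* The mediator buys below book price and sells above it. Each position of the warehouse is alternately filled and emptied, so it ties up at most one unit of money. □

## 3 A nearly efficient learning algorithm

Write $[x]_+:=\max\{x,0\}$ and $[x]_-:=\max\{-x,0\}$. Let $N:=256$ and $\beta:=12\ln T$, and define
$$h_0:=0,\qquad h_j:=\frac{j-1}{N}\quad(1\le j\le2N+1),\qquad h_j:=h_{j-1}h_{j-2}\quad(j\ge2N+2).$$
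This sequence is nondecreasing, with $h_{N+1}=1$ and $h_{2N+1+2i}\ge2^{2^i}$ for $i\ge0$. Let $n_T$ be the least $j\ge2N+2$ with $h_j\ge T$, and set $n:=\min\{\lfloor(K-2)/4\rfloor,n_T\}$.

Given centers $m^-\le m^+$ and scales $\theta^+,\theta^->0$, set $p_n^+:=1$, $p_n^-:=0$, and
$$p_j^+:=\min\{1,m^++\theta^+h_j\},\qquad p_j^-:=\max\{0,m^--\theta^-h_j\}\qquad(0\le j<n).$$
These prices form a ladder with $2n+1$ zones:
$$p_n^+\ge\dots\ge p_0^+\ge p_0^-\ge\dots\ge p_n^-.\tag{2}$$
The *central zone* quotes $p_0^+$ and $p_0^-$. For a side $\sigma\in\{+,-\}$ and $1\le j\le n$, *zone $(\sigma,j)$* quotes $p^\sigma_{j-1}$ and $p^\sigma_j$. Side $+$ has low stock and high prices.

In a round that starts on side $+$, the *inward* and *outward* movements are $i_t:=[\xi_t]_+$ and $o_t:=[\xi_t]_-$. On side $-$ the two are exchanged.

**Algorithm 1** (input: $T$ and $K$; stop after $T$ rounds)

1. Set $m^-:=0$ and $m^+:=1$.
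2. *Search phase.* While $m^+-m^->1/T$:
   - Play direct rounds at $p:=(m^-+m^+)/2$ until the sum of $|z_t(p)|$ over these rounds exceeds $6\beta$.
   - If the sum of $z_t(p)$ over these rounds is nonnegative, set $m^+:=p$. Otherwise set $m^-:=p$.
3. Set $\theta^+:=\theta^-:=1/T$, and set all counters $I_j^\sigma,O_j^\sigma$ to zero.
4. *Ladder phase.* In each remaining round, follow ladder (2). If the round started in zone $(\sigma,k)$:
   - For each $1\le j\le k$, add $i_t$ to $I_j^\sigma$ and $o_t$ to $O_j^\sigma$.
   - If $O_j^\sigma>I_j^\sigma/(2h_{j-1})+\beta$ for some $N+2\le j\le n$, double $\theta^\sigma$ and reset the counters of side $\sigma$ to zero.

The analysis rests on two lemmas. The first concerns a single round, whose index we omit. Define
$$\ell(p):=[p-C]_++U^*(p)-F.$$

**Lemma 3.1.** *We have $\ell(p)=\int_0^p[z(\lambda)]_+\,d\lambda+\int_p^1[z(\lambda)]_-\,d\lambda$. A direct round at price $p$ satisfies $F-G\le|z(p)|$. A warehouse round with spread $w:=A-P$ satisfies, for every $\mu\in[P,A]$,*
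$$G+\mu\xi\ge\max\{0,\ F+\ell(P)-w\},\tag{3}$$
$$G+\mu\xi\ge F+\ell(P)-w\big([\xi]_+-z(P)\big),\tag{4}$$
$$G+\mu\xi\ge F+\ell(A)-w\big([\xi]_-+z(A)\big).\tag{5}$$

*Proof sketch (full proof in Appendix B).* The envelope theorem gives the surplus that each party loses to the spread. On matched volume, this loss is only a transfer to the mediator. □

Under Assumption 1.1, define
$$a(p):=\mathbb E[z(p)]_+,\qquad d(p):=\mathbb E[z(p)]_-,\qquad\Lambda:=\int_0^1\min\{a(p),d(p)\}\,dp,\qquad W:=\mathrm{FB}+\Lambda.$$
The function $a$ is nondecreasing and $d$ is nonincreasing, with $a(0)=d(1)=0$. Lemma 3.1 gives $\mathbb E\,\ell(p)\ge\Lambda$ for every $p$.

Call the centers *balanced* if $d(m^+)\le2a(m^+)$ and $a(m^-)\le2d(m^-)$. Set $\rho^+:=a(m^+)$ and $\rho^-:=d(m^-)$. Write $\mathbb E_t$ for expectation given the past before round $t$.

**Lemma 3.2.** *Suppose that Assumption 1.1 holds, the centers are balanced, and round $t$ starts in zone $(\sigma,j)$ with spread $w$. Then*
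$$\mathbb E_ti_t\ge\rho^\sigma,\qquad\mathbb E_to_t\le2\rho^\sigma,\qquad\theta^\sigma h_{j-1}\,\mathbb E_to_t\le2\Lambda,$$
$$\mathbb E_t[G_t+\mu_t\xi_t]\ge W-2w\,\mathbb E_ti_t.$$

*Proof sketch (full proof in Appendix B).* Beyond a balanced center, the outward flow is at most $2\min\{a,d\}$. It is monotone, and its integral is at most $2\Lambda$. □

**Theorem 3.3.** *Under Assumptions 1.1 and 1.2, for all $K\ge2064$ and $T\ge2$, Algorithm 1 satisfies $\mathrm{Def}_t\le K$ for every $t$, and*
$$R_T\le2^{-2^{K/8-258}}\,T\cdot\mathrm{FB}+O(\log^2T).$$
*The implicit constant is absolute.*

*Proof sketch (full proof in Appendix B).* The search finds balanced centers at cost $O(\log^2T)$. With high probability, a scale stops doubling once $\theta\rho\ge6\Lambda$. The tests and conservation of stock force the traffic to decay rapidly from zone to zone. The spreads then cost at most $3\Lambda/4$ per round, and the two outermost zones cost a doubly exponentially small fraction of $W$. □

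## 4 Optimality of the doubly exponential rate

Neither knowledge of the distribution nor more elaborate mechanisms can improve the doubly exponential form of Theorem 3.3.

**Theorem 4.1.** *For every $K\ge0$, there is an instance satisfying Assumptions 1.1 and 1.2 on which every truthful mediator has, for all $T$,*
$$\overline R_T\ge2^{-2^{6K+6}}\,T.$$
*In this instance, utilities are linear and independent of costs, and costs have a density bounded in terms of $K$.*

*Proof sketch (full proof in Appendix C).* Before rescaling, values have tail $v^{-1/4}$ and costs have tail about $1/c$. Their minimum has mean at most 5, so storage creates little extra surplus. The minimum of the *virtual* value and cost has the heavier tail $x^{-3/4}$. A potential whose slope is raised to the eighth power at each lower half unit of stock shows that the warehouse cannot absorb this tail. □

Since $\mathrm{FB}\le1$, a truthful mediator with deficit $o(T)$ asymptotically loses at least a $2^{-2^{6K+6}}$ fraction of the first best on this instance. Substituting into the two theorems also gives the capacity threshold.

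**Corollary 4.2.** *Under Assumptions 1.1 and 1.2, capacity $K=\lceil8\log_2\log_2T\rceil+2064$ suffices for regret $O(\log^2T)$ and deficit at most $K$. Conversely, if a truthful mediator guarantees $\overline R_T\le T^{1-\delta}$ on all such instances for some $\delta>0$, then $K\ge\frac16\log_2(\delta\log_2T)-1$.*

## 5 Necessity of the stochastic assumption

Without Assumption 1.1, the first best remains attainable with sublinear regret, but the dependence on capacity becomes polynomial.

**Theorem 5.1.** *Let $K\ge2$, and impose only Assumption 1.2.*

1. *With $M:=\min\{\lfloor K/2\rfloor,\lceil\sqrt T\rceil\}$, the ladder $p_i=1-i/M$ satisfies $\sum_t(F_t-G_t)\le T/M+2M$ and $\mathrm{Def}_T\le2M$ on every sequence.*
2. *There is a random sequence, generated independently of the mediator's actions, on which every truthful mediator has $\overline R_T=\Omega(T/K+\sqrt T)$.*

*Proof sketch (full proof in Appendix D).* The first part follows from (1) and (3). For the second, the market moves after each round to the midpoint of the virtual value and the virtual cost. This cancels any advantage of trading with the warehouse. □

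## 6 Conclusions, limitations, and future directions

In an i.i.d. market, the Myerson–Satterthwaite loss decays doubly exponentially with storage capacity, and posted prices achieve this decay while learning. In an adversarial market, the loss decays only as $1/K$.

The benchmark is the first best within each round, not the optimum of a planner who also has storage. The good must be storable at no cost, and the mediator needs working capital of up to $K$. The constant 2064 is large and has not been optimized. We have not determined the best coefficient of $K$ in the exponent, or whether the $\log^2T$ term can be reduced. Perishable goods and several goods with complementarities are natural next cases.

## A Missing details for Section 2

*Proof of Theorem 2.1.* Direct rounds change neither stock nor cash. In a warehouse round, the stock moves by at most 1. Nothing is sold in the lowest zone, where the ask is 1, and nothing is bought in the highest, where the bid is 0. Zones have length 2, so all the prescribed trades are feasible and the stock stays in $[0,2M)$.

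In both kinds of rounds, prices are fixed before the parties respond. The supplier earns the price minus its cost on each unit it sells. Whether the retailer's order is filled does not depend on its size. Truthful responses are therefore dominant, and they give nonnegative utility because declining is possible.

In a warehouse round,
$$\Pi_s+\mu_s\xi_s=(A_s-\mu_s)Q_s+(\mu_s-P_s)Y_s\ge0,\tag{6}$$
which gives the first inequality in (1). Let $b_s(x)$ be the book price of position $x$ in round $s$. Then
$$\sum_{s\le t}\mu_s\xi_s=\int_0^{2M}\sum_{s\le t}b_s(x)\big(\mathbb I\{x<X_{s+1}\}-\mathbb I\{x<X_s\}\big)\,dx.$$
Fix $x$. The nonzero differences of indicators alternate in sign, starting with $+1$. Their coefficients $b_s(x)$ form a monotone sequence in $[0,1]$. Such an alternating sum is at most its largest coefficient, so the integrand is at most 1. □

## B Missing details for Section 3

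We use Lemmas 3.1 and 3.2 of Bolić et al. [2025]. They state that, for upper semi-continuous $u$, every selection $u^\#$ is nonincreasing, and
$$u^*(p)-u^*(p')=\int_p^{p'}u^\#(\lambda)\,d\lambda\qquad(0\le p<p'\le1).$$
Both facts remain true with $D$ in place of $U^\#$.

*Proof of Lemma 3.1.* The integral formula gives $\ell(p)=\int_C^pz(\lambda)\,d\lambda$. Since $z\le0$ to the left of $C$ and $z\ge0$ to its right, the expression for $\ell$ follows.

Consider a direct round. If $C\le p$, then $G=U^*(p)+(p-C)D(p)$, so
$$F-G=\int_C^p\big(D(\lambda)-D(p)\big)\,d\lambda\le1-D(p)=|z(p)|.$$
If $C>p$, then Assumption 1.2 gives $G=0$ and $F=\int_C^1D(\lambda)\,d\lambda\le D(p)=|z(p)|$.

In a warehouse round, $G=U^*(A)+[P-C]_++\Pi$. By (6),
$$G+\mu\xi\ge U^*(A)+[P-C]_++w\min\{Y,Q\}\ge0.$$
Substituting $U^*(A)\ge U^*(P)-wD(P)$ gives
$$G+\mu\xi\ge F+\ell(P)-w\big(D(P)-\min\{Y,Q\}\big).$$
The last bracket is at most 1 and equals $[\xi]_+-z(P)$. This proves (3) and (4). Substituting $[P-C]_+\ge[A-C]_+-wS(A)$ instead proves (5), because $S(A)-\min\{Y,Q\}=[\xi]_-+z(A)$. □

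*Proof of Lemma 3.2.* By monotonicity, $z_t(P_t)\le\xi_t\le z_t(A_t)$.

Let $\sigma=+$ and $s:=\theta^+h_{j-1}$, so that $P_t=\min\{1,m^++s\}$. Then
$$\mathbb E_ti_t\ge a(P_t)\ge\rho^+,\qquad\mathbb E_to_t\le d(P_t)\le d(m^+)\le2\rho^+.$$
Balance and monotonicity give $d\le2a$ on $[m^+,1]$. If $P_t=1$, then $d(P_t)=0$. Otherwise,
$$s\,d(P_t)\le\int_{m^+}^{P_t}d(p)\,dp\le2\Lambda.$$
This proves the third claim. The last one follows from (4), from $\mathbb E_t\,\ell(P_t)\ge\Lambda$, and from
$$\mathbb E_t\big[[\xi_t]_+-z_t(P_t)\big]=\mathbb E_ti_t+d(P_t)-a(P_t)\le\mathbb E_ti_t+a(P_t)\le2\,\mathbb E_ti_t.$$

For $\sigma=-$, use $A_t=\max\{0,m^--\theta^-h_{j-1}\}$ in place of $P_t$, exchange $a$ and $d$, and apply (5). □

**Lemma B.1.** *Let $o_s,i_s\in[0,1]$ be adapted, with $o_si_s=0$ and $\mathbb E_so_s\le\kappa\,\mathbb E_si_s$ for some $\kappa\in(0,1/2]$. With probability at least $1-T^{-3}$,*
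$$\sum_{s\le t}o_s\le\frac{4\kappa}3\sum_{s\le t}i_s+\beta\qquad\text{for all }t.$$

*Proof.* For $x\in[0,1]$, we have $e^{x/4}\le1+0.3x$ and $e^{-\kappa x/3}\le1-0.3\kappa x$. Since $o_si_s=0$,
$$e^{o_s/4-\kappa i_s/3}\le1+0.3(o_s-\kappa i_s).$$
The running product of the left-hand sides is thus a nonnegative supermartingale starting at 1. By Ville's inequality, it ever exceeds $e^{\beta/4}=T^3$ with probability at most $T^{-3}$. □

*Proof of Theorem 3.3.* Each price in (2) is monotone in time, and $4n+2\le K$. So Theorem 2.1 applies and bounds the deficit. Note also that $2N+2\le n=O(\log T)$.

**Step 1. The search.** At most $\lceil\log_2T\rceil$ prices are tested. By Lemma 3.1, each costs at most $6\beta+1$ in regret, even if the horizon interrupts its test. The search therefore costs $O(\log^2T)$.

Suppose that a tested price has $d(p)>2a(p)$. Apply Lemma B.1 with $o_s=[z_s(p)]_+$, $i_s=[z_s(p)]_-$ and $\kappa=1/2$. Except with probability $T^{-3}$, their totals satisfy $O\le\frac23I+\beta$. Setting $m^+:=p$ requires $O\ge I$, which would give $O+I\le6\beta$ and contradict the stopping rule. The argument for $m^-$ is symmetric.

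The initial centers are balanced, so the final ones are balanced except with probability at most $1/T$. The exceptional event contributes $O(1)$ to the regret.

From now on, condition on a completed search with balanced centers, and let $T'$ be the number of remaining rounds. In Steps 2–4, we fix a side and omit its superscript. An *epoch* is a maximal interval of ladder rounds in which $\theta$ is constant.

**Step 2. The scale stays small.** If $\theta\ge1$, both quotes in every zone $j\ge N+2$ equal the extreme price of that side. There is then no outward movement from those zones, and $\theta$ never doubles again. Hence $\theta<2$ always, and there are $O(\log T)$ epochs.

Call an epoch *safe* if $\theta\rho\ge6\Lambda$. Fix $N+2\le j\le n$. In a safe epoch, Lemma 3.2 shows that each round starting in a zone $k\ge j$ satisfies
$$\mathbb E_to_t\le\frac{2\Lambda}{\theta h_{j-1}}\le\frac{\rho}{3h_{j-1}}\le\frac{\mathbb E_ti_t}{3h_{j-1}}.$$
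Apply Lemma B.1 with $\kappa=1/(3h_{j-1})$ to these rounds of the first safe epoch. This is legitimate because membership in that set of rounds is determined by the past. By a union bound over $j$, except with probability $nT^{-3}$, no safe epoch ends with a doubling.

Call this the *good event*. On it, every scale used is either $1/T$ or twice the scale of an unsafe epoch. All scales used are then at most $\bar\theta$, the largest number in $[1/T,2]$ satisfying
$$\bar\theta\rho\le1/T+12\Lambda.\tag{7}$$

**Step 3. Traffic decays from zone to zone.** Over any interval of ladder rounds, let $I_j$ and $O_j$ be the total inward and outward movements starting in zones $k\ge j$. We claim that
$$I_{j+1}\le O_j+4n+2\qquad(1\le j<n).\tag{8}$$
Let $f(x)\in[0,4n+2]$ be the distance by which the stock $x$ lies outward of the midpoint of zone $j$, with $f(x)=0$ if it lies inward of it. Moves have size at most 1 and zones have length 2, so:

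- an inward move from a zone $k\ge j+1$ decreases $f$ by its full size;
- an outward move from a zone $k\ge j$ increases $f$ by at most its size;
- no other move increases $f$.

Summing the changes of $f$ proves (8).

Now let the interval be an epoch. No test was triggered before its last round, so $O_j\le I_j/(2h_{j-1})+\beta+1$ for $N+2\le j\le n$. With $\Gamma:=\beta+4n+3=O(\log T)$, inequality (8) gives
$$I_{j+1}\le\frac{I_j}{2h_{j-1}}+\Gamma\qquad(N+2\le j<n).$$
Define $\pi_{N+2}:=1$ and $\pi_{j+1}:=\pi_j/(2h_{j-1})$. Since $h_{j-1}\ge1$ in this range and $I_{N+2}\le I_2$, induction gives
$$I_j\le\pi_jI_2+2\Gamma\qquad(N+2\le j\le n).\tag{9}$$
We have $h_{2N+1}\pi_{2N+1}\le2^{2-N}$. For $j\ge2N+1$, the recursion for $h$ gives $h_{j+1}\pi_{j+1}=h_j\pi_j/2$. Therefore
$$\sum_{j\ge2N+2}h_j\pi_j\le2^{2-N}\le\frac1N,\qquad4\pi_n\le\min\Big\{\frac14,\frac1{h_n}\Big\}.\tag{10}$$

**Step 4. The cost of one side.** Let $\omega:=\min\{1,W/(2\rho)\}$, with $\omega:=1$ if $\rho=0$. For $j<n$, let $c_j$ be the current spread of zone $j$, and let $c_n:=\omega$. Every round starting in zone $j$ satisfies
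$$\mathbb E_t[G_t+\mu_t\xi_t]\ge W-2c_j\,\mathbb E_ti_t.\tag{11}$$
If $j<n$ or $\omega=1$, this follows from Lemma 3.2. Otherwise the right-hand side is nonpositive because $\mathbb E_ti_t\ge\rho$, and (3) applies.

Let $\mathcal C$ be the sum of $c_ji_t$ over all rounds on this side. Within an epoch,
$$c_1=0,\qquad c_j\le\theta/N\ \ (j\le2N+1),\qquad c_j\le\theta h_j\ \ (j<n),\qquad\sum_jc_j\le2.$$
By (9) and (10), the epoch contributes to $\mathcal C$ at most
$$\frac\theta NI_2+\sum_{j=2N+2}^nc_jI_j\le\Big(\frac{2\theta}N+\omega\pi_n\Big)I_2+4\Gamma.$$
Let $J$ be the sum of $I_2$ over all epochs. Apply (8) with $j=1$ to the whole ladder phase. Since $\mathbb E_to_t\le2\rho$, we obtain $\mathbb EJ\le2\rho T'+4n+2$.

Outside the good event we use $\mathcal C\le T$. Together with (7) and $2\omega\rho\le W$, this gives
$$\mathbb E\,\mathcal C\le\Big(\frac{2\bar\theta}N+\omega\pi_n\Big)\mathbb EJ+O(\log^2T)\le\Big(\frac{48\Lambda}N+\pi_nW\Big)T'+O(\log^2T).$$

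**Putting everything together.** The central zone has spread at most $1/T$. By (3), its rounds satisfy $\mathbb E_t[G_t+\mu_t\xi_t]\ge W-1/T$. Sum this and (11) over the ladder phase, and subtract the book value using (1). Since $N=256$ and $4\pi_n\le1/4$,
$$\begin{aligned}\mathbb E\sum_{\text{ladder phase}}G_t&\ge WT'-1-2\,\mathbb E[\mathcal C^++\mathcal C^-]-(4n+2)\\&\ge\Big(W-\tfrac34\Lambda-4\pi_nW\Big)T'-O(\log^2T)\\&\ge(1-4\pi_n)\,\mathrm{FB}\cdot T'-O(\log^2T).\end{aligned}$$
The conditional expected first best of this phase is $\mathrm{FB}\cdot T'$. Adding Step 1 and using (10),
$$R_T\le T\cdot\mathrm{FB}/h_n+O(\log^2T).$$
If $n=n_T$, the first term is at most 1. Otherwise $n\ge(K-5)/4$, so
$$\log_2\log_2h_n\ge(n-514)/2\ge K/8-258.\qquad\square$$

## C Missing details for Section 4

We first record the standard bound on information rents [Myerson, 1981].

Suppose that $U_t(q)=V_tq$ and that, given the past, $V_t$ and $C_t$ are independent. Suppose that each has a positive density on an interval, except that $V_t$ may also have an atom at its upper endpoint. Writing $f_V$ and $f_C$ for the densities, define the virtual value and virtual cost
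$$\varphi(v):=v-\frac{\mathbb P(V_t>v)}{8f_V(v)},\qquad\psi(c):=c+\frac{\mathbb P(C_t<c)}{8f_C(c)},$$
where all distributions are conditional on the past. At the atom, set $\varphi(v):=v$. We also allow deterministic types, for which $\varphi(v):=v$ and $\psi(c):=c$. Put $\varphi_t:=\varphi(V_t)$ and $\psi_t:=\psi(C_t)$.

**Lemma C.1.** *If every round has this form, every truthful mediator satisfies*
$$\tfrac78\,\overline R_T\ge\sum_{t\le T}\mathbb E\big[\tfrac78F_t-\varphi_tQ_t+\psi_tY_t\big].\tag{12}$$

*Proof.* Condition on the past, and let $\bar q(v)$ be the retailer's interim expected quantity. By incentive compatibility and independence, its interim utility is convex with subgradient $\bar q$. This utility is nonnegative at the lowest type. Its expectation is therefore at least
$$\int\bar q(v)\,\mathbb P(V_t>v)\,dv=8\,\mathbb E_t[(V_t-\varphi_t)Q_t],$$
where the integral is over the support. Likewise, the supplier's expected utility is at least $8\,\mathbb E_t[(\psi_t-C_t)Y_t]$. For deterministic types, both bounds are just individual rationality.

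The two utilities sum to $G_t-\Pi_t$. Hence
$$\mathbb E_t\big[\tfrac78G_t+\tfrac18\Pi_t\big]\le\mathbb E_t[\varphi_tQ_t-\psi_tY_t].$$
Summing over $t$ proves the claim. □

*Proof of Theorem 4.1.* **The instance.** Let $\nu_i:=32^{8^{2K-i}}$ for $-1\le i\le2K$. Thus $\nu_i\ge32$ and $\nu_{i-1}=\nu_i^8$. Let $H:=2\nu_{-1}$, so that $H\le2^{2^{6K+6}}$.

We work with types in $[1,H]$ and divide all monetary amounts by $H$ at the end. Let $V$ and $C$ be independent, with
$$\mathbb P(V\ge v)=v^{-1/4},\qquad\mathbb P(C\ge c)=\frac{1/c-1/H}{1-1/H}\qquad(v,c\in[1,H]).$$
Then
$$\varphi(v)=v/2\ \ (v<H),\qquad\varphi(H)=H,\qquad\psi(c)=c+\frac{c(c-1)}8\ge\frac{c^2}8.$$

**Reduction to procurement.** We have $\mathbb E\varphi(V)=\mathbb EV-\frac18(\mathbb EV-1)$. Also,
$$\mathrm{FB}=\mathbb EV-\mathbb E\min\{V,C\}\ge\mathbb EV-1-\int_1^\infty s^{-5/4}\,ds=\mathbb EV-5.$$
Hence $\frac78\mathrm{FB}\ge\mathbb E\varphi(V)-5$. Let $Z_t:=\min\{\varphi_t,\psi_t\}\ge0$. The $t$-th term of (12) is at least
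$$\mathbb E[\varphi_t(1-Q_t)+\psi_tY_t]-5\ge\mathbb E[Z_t(1+\xi_t)]-5.\tag{13}$$

**The potential.** For $x\ge0$, let $\Phi(x):=\int_0^x\nu_{\min\{\lfloor2y\rfloor,2K\}}\,dy$. This function is concave and increasing. Condition on the past, and put $x:=X_t$ and $\nu:=\nu_{\lfloor2x\rfloor}$. We claim that every feasible $\xi_t$ satisfies
$$Z_t(1+\xi_t)-\big(\Phi(x+\xi_t)-\Phi(x)\big)\ge\tfrac12\min\{Z_t,\nu^8\}-\nu.\tag{14}$$

If $\xi_t\ge-1/2$, the first term is at least $Z_t/2$, and the increase of $\Phi$ is at most $\nu$.

If $\xi_t<-1/2$, then $0\le x+\xi_t<x-1/2$, and $\Phi$ has slope at least $\nu^8$ between these two points. The left-hand side is then at least
$$Z_t(1+\xi_t)+\nu^8\big(-\xi_t-\tfrac12\big)\ge\tfrac12\min\{Z_t,\nu^8\}.$$
This proves (14).

Since $2\nu^8\le H$ and $\sqrt8\,\nu^4\le H/2$,
$$\mathbb P(Z_t\ge\nu^8)\ge\mathbb P(V\ge2\nu^8)\,\mathbb P(C\ge\sqrt8\,\nu^4)\ge\frac1{2^{1/4}\nu^2}\cdot\frac1{2\sqrt8\,\nu^4}\ge\frac1{8\nu^6}.$$
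The right-hand side of (14) therefore has conditional expectation at least $\nu^2/16-\nu\ge32$.

Finally, $\Phi(X_t+\xi_t)\ge\Phi(X_{t+1})\ge0$ and $\Phi(X_1)=0$. Summing (14) gives $\sum_t\mathbb E[Z_t(1+\xi_t)]\ge32T$. By (12) and (13), $\frac78\overline R_T\ge27T$. After rescaling, $\overline R_T\ge T/H$. □

## D Missing details for Section 5

*Proof of Theorem 5.1.* **Upper bound.** Every spread equals $1/M$. Since $\ell\ge0$, inequality (3) gives $G_t+\mu_t\xi_t\ge F_t-1/M$. Sum over $t$ and apply (1).

**One block of the lower bound.** Fix a block length $L$ and let $\eta:=1/(8\sqrt L)$. A reference price $s_t$ starts the block at $1/2$. Retailers have linear utilities $U_t(q)=V_tq$.

Call round $t$ *active* if $s_t\in[1/4,3/4]$. In an active round, draw $V_t$ and $C_t$ independently and uniformly from $[s_t-\eta,s_t+\eta]$. Then
$$\varphi_t=V_t-\tfrac18(s_t+\eta-V_t),\qquad\psi_t=C_t+\tfrac18(C_t-s_t+\eta),$$
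and we set
$$s_{t+1}:=\tfrac12(\varphi_t+\psi_t)=s_t+\tfrac9{16}(V_t+C_t-2s_t).$$
In an inactive round, set $V_t:=0$, $C_t:=1$ and $s_{t+1}:=s_t$.

The process $s_t$ is a martingale in $[0,1]$ whose increments have variance at most $\eta^2/4$. By Kolmogorov's maximal inequality, it leaves $[1/4,3/4]$ during the block with probability at most $4L\eta^2=1/16$. In expectation, at least $L/2$ rounds are active.

In an active round,
$$\varphi_tQ_t-\psi_tY_t+s_{t+1}\xi_t=\tfrac12(\varphi_t-\psi_t)(Q_t+Y_t)\le[\varphi_t-\psi_t]_+.$$
In an inactive round, the left-hand side is nonpositive and $F_t=0$.

In an active round, direct integration gives $\mathbb E_t[V_t-C_t-y\eta]_+=\eta(2-y)^3/24$ for $y\in[0,2]$. Since $\varphi_t-\psi_t=\frac98(V_t-C_t-\frac29\eta)$,
$$\tfrac78\,\mathbb E_tF_t-\mathbb E_t[\varphi_t-\psi_t]_+=\Big(\frac7{24}-\frac{64}{243}\Big)\eta\ge\frac\eta{40}.$$
The martingale property and $X_{t+1}\le X_t+\xi_t$ also give
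$$\mathbb E_t[s_{t+1}\xi_t]\ge\mathbb E_t[s_{t+1}X_{t+1}]-s_tX_t.$$
The last expression telescopes. If $X$ is the stock at the start of the block, the block therefore contributes to the right-hand side of (12) at least
$$\frac{\eta L}{80}-\frac{\mathbb EX}2=\frac{\sqrt L}{640}-\frac{\mathbb EX}2.$$

**Choosing the blocks.** If $T\le(640K)^2$, use one block with $L=T$. Its initial stock is zero, so $\overline R_T\ge\sqrt T/640$. In this range, $T/K\le640\sqrt T$.

Otherwise, use $\lfloor T/L\rfloor\ge T/(2L)$ independent blocks of length $L=(640K)^2$. Fill any remaining rounds with $V_t=0$ and $C_t=1$, which contribute nonnegative terms to (12). Each block contributes at least $K-K/2=K/2$, so $\overline R_T=\Omega(T/K)$. In this range, $\sqrt T\le T/K$.

In both cases, $\overline R_T=\Omega(T/K+\sqrt T)$. □
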